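# Entanglement transitions for an arbitrary Schmidt spectrum: meanders and the limits of the semicircle model

Claude

*Autonomous unpublished manuscript*

## Abstract

A density matrix $\rho$ on $\mathbb C^d\otimes\mathbb C^d$ with prescribed eigenvalues and Haar-random complex eigenvectors is considered for large $N=d^2$. The smallest eigenvalue of its partial transpose is determined asymptotically, uniformly over all spectra. It is governed by the growth rate of weighted meandric systems. When $N\,\mathrm{tr}\rho^2$ stays away from $1$ and $\infty$, the shifted semicircle model predicts this eigenvalue correctly if and only if $\lambda_{\max}\ll N^{-1/2}$. No spectrum can produce the transition from positive to negative partial transpose at a value of $N\,\mathrm{tr}\rho^2$ below $17/16$ or above $5/4$, and every value in between occurs. The examples come from large deviations that detach the maximum Schmidt eigenvalue, and their critical point is calculated. Finally, for $\mathrm{tr}\rho^2\ll N^{-1/2}$, one-copy distillability is shown to set in at $\lambda_{\max}=1/(4\sqrt N)$, whatever the other eigenvalues are.

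## I. INTRODUCTION

Conditioning a random state on a rare event can change the kind of entanglement it carries. Consider a Haar-random complex pure state of two systems $A$ and $B$, of dimensions $N\le M$. Let $A$ consist of two parts, $1$ and $2$, each of dimension $d=\sqrt N$. After conditioning on any property of the Schmidt eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, the state of these two parts has the form

$$\rho=U\,\mathrm{diag}(\lambda_1,\dots,\lambda_N)\,U^\dagger, \tag{1}$$

where $U$ is Haar distributed on $U(N)$ and independent of the eigenvalues. The state is called PPT if its partial transpose $\rho^\Gamma$ is positive semidefinite, and NPT otherwise.

Bhosale [1] took $N=M$ and confined all the eigenvalues to one side of a wall at $\zeta/N$. He found NPT–PPT transitions at $\zeta=1/2$ and $\zeta=4-\sqrt6$. These values were obtained, and checked numerically, using the model of Ref. [2], which replaces $N\rho^\Gamma$ by a shifted Gaussian matrix with the same first two moments. The model puts the lower spectral edge at

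$$1-2\sigma,\qquad \sigma^2=N\,\mathrm{tr}\rho^2-1. \tag{2}$$

It therefore predicts a transition at $N\,\mathrm{tr}\rho^2=5/4$ for every constraint. The purpose of this paper is to find how far this prediction extends, and what replaces it.

Several cases are known. Aubrun [3] proved that the unconstrained ensemble has its transition at $M=4N$. Fukuda and Śniady [4] extended this to unbalanced dimensions. They also discovered that, for fixed $M$, the limiting *moments* of the partial transpose are meander polynomials. The edge for a single random pure state is given in Ref. [5]. Montanaro [6] bounded the norm of a partially transposed random projector, with a non-sharp constant. Unitarily invariant states with one local dimension fixed are treated in Ref. [7], and Hildebrand [8] characterized the spectra that are PPT for *all* $U$. A recent review of the semicircle model is included in Ref. [9]. To our knowledge, the edge for a general spectrum and typical $U$ has not been determined. Limiting moments do not determine it, since one outlying eigenvalue makes a state NPT.

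Section II introduces a weighted meander growth rate. Section III shows that it gives the edge for every spectrum, and Sec. IV deduces the range of validity of Eq. (2). The transition induced by a detached maximum eigenvalue is calculated in Sec. V. Distillability is treated in Sec. VI. Throughout, the two local dimensions are equal and $N\to\infty$.

## II. MEANDRIC SYSTEMS AND THEIR GROWTH RATE

The spectrum is described by

$$\theta_k=\sqrt N\left(\lambda_k-\frac1N\right),\qquad p_a=\sum_k\theta_k^a,$$

so that $p_1=0$ and $p_2=\sigma^2$. The definitions in this section apply to any finite real vector $\theta$, with $\sigma=\|\theta\|_2$.

A *meandric system* of even order $n$ consists of two noncrossing pairings of $n$ points on a line, one drawn above the line and one below [10]. Its arcs form closed loops, and each loop $L$ passes through an even number $|L|$ of the points. Define

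$$m_n(\theta)=\sum_{\text{systems}}\ \prod_{L}p_{|L|},\qquad R(\theta)=\lim_{r\to\infty}m_{2r}(\theta)^{1/2r}, \tag{3}$$

with $m_0=1$ and $m_n=0$ for odd $n$.

These numbers have a standard operator representation [11,12]. Take the Fock space whose orthonormal basis is the set of words in the labels $k$, with empty word $\Omega$. Let $\ell_k$ prepend the letter $k$, and put

$$s_k=\ell_k+\ell_k^\dagger,\qquad T=\sum_k|\theta_k|\,s_k\otimes s_k .$$

Call a partial pairing of $1,\dots,n$ *admissible* if it is noncrossing and no pair encloses an unpaired point. Expanding the product gives

$$s_{k_1}\cdots s_{k_n}\Omega=\sum_{\text{admissible}}\ \prod_{\text{pairs }\{i,j\}}\delta_{k_ik_j}\ |\text{word of unpaired labels}\rangle. \tag{4}$$

Hence $m_n=\langle\Omega\otimes\Omega|T^n|\Omega\otimes\Omega\rangle$. The operators analogous to $s_k$ that act at the right end of a word commute with the $s_k$, so $\Omega\otimes\Omega$ is cyclic for the commutant of $T$. It follows that the limit in Eq. (3) exists and that $R(\theta)=\|T\|$.

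**Lemma 1.** For $\theta\ne0$,

$$2\sigma+\frac{2p_4}{3\sigma^3}\ \le\ R(\theta)\ \le\ 2\sigma+2\|\theta\|_\infty\ \le\ 4\sigma. \tag{5}$$

*Proof.* Write $T=T_1+T_1^\dagger+T_2+T_2^\dagger$, where $T_1=\sum|\theta_k|\ell_k\otimes\ell_k$ and $T_2=\sum|\theta_k|\ell_k\otimes\ell_k^\dagger$. Since $\ell_j^\dagger\ell_k=\delta_{jk}$,

$$T_1^\dagger T_1=\sigma^2,\qquad T_2^\dagger T_2=\sum_k\theta_k^2\,I\otimes\ell_k\ell_k^\dagger\le\|\theta\|_\infty^2 .$$

This gives the upper bound.

For the lower bound take $\sigma=1$. Keep only the systems whose loops have two or four points and form a noncrossing partition. Four given points carry two different single loops. The generating function of these systems therefore satisfies $H=1+x^2H^2+2p_4x^4H^4$, and it converges for $0<x<1/R$. Substituting $z=xH$ gives

$$R\ge\min_{z>0}\,(z^{-1}+z+2p_4z^3).$$

The minimum is concave in $p_4\in[0,1]$. It equals $2$ at $p_4=0$ and $14/(3\sqrt3)>8/3$ at $p_4=1$. ∎

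## III. SMALLEST EIGENVALUE OF THE PARTIAL TRANSPOSE

The main result is stated first and is proved in the three subsections that follow.

**Theorem 1.** There is a sequence $\epsilon_N\to0$ such that, for every spectrum, the state in Eq. (1) satisfies

$$\left|N\lambda_{\min}(\rho^\Gamma)-\big(1-R(\theta)\big)\right|\le\epsilon_N R(\theta) \tag{6}$$

with probability at least $1-\epsilon_N$.

Thus the NPT–PPT transition occurs at $R(\theta)=1$. Since $\epsilon_N$ does not depend on the spectrum, the theorem also applies to random spectra independent of $U$.

Write

$$N\rho^\Gamma=I+X,\qquad X=d\,(U\Theta U^\dagger)^\Gamma,\qquad \Theta=\mathrm{diag}(\theta).$$

Both $X$ and $R$ are homogeneous in $\theta$. It is therefore enough to prove that $\lambda_{\min}(X)+R(\theta)\to0$ in probability, uniformly over real vectors with $p_1=0$ and $\sigma=1$. For such vectors $2\le R\le4$.

### A. Bounding nonplanar diagrams by meanders

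No formula for $R$ is available, so the nonplanar terms in the moments of $X$ are compared directly with the planar ones. In this subsection $\theta$ is any finite real vector.

Let $n$ be even. Take two rows of $n$ points, and say that the $i$th point of either row has *time* $i$. A *diagram* $P$ is a pairing of these $2n$ points in which no edge joins two points of equal time. Its weight is

$$w(P)=\sum_{k_1,\dots,k_n}\ \prod_{i=1}^n|\theta_{k_i}|\prod_{\text{edges}}\delta_{k_sk_t},$$

where $s$ and $t$ are the times of the ends of an edge. Let $\gamma$ move each point to the next one in its row, cyclically. Regard $P$ as an involution, let $f(P)$ be the number of cycles of $\gamma P$, and define the *defect* $\delta(P)=n+2-f(P)$.

**Lemma 2.** The defect is nonnegative, and it vanishes exactly when $P$ consists of a noncrossing pairing of each row, that is, when $P$ is a meandric system. For every $\delta\ge0$,

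$$\sum_{P:\ \delta(P)=\delta}w(P)\le(2n)^{57\delta}R(\theta)^n. \tag{7}$$

Moreover, for every $r\ge1$,

$$m_{2r}^{1/2r}\le R(\theta)\le(r+1)^{4/r}\,m_{2r}^{1/2r}. \tag{8}$$

*Proof.* **Step 1: reduction to a core.** Repeatedly delete an edge whose ends are consecutive among the surviving points of one row, in the linear order. Call what finally remains the *core*.

Each deletion removes a fixed point of $\gamma P$ and shortens one other cycle. If an empty row is counted as one cycle, each deletion therefore lowers the numbers of edges and of cycles by one. So a core with $e$ edges and $f'$ cycles satisfies

$$e-f'=\delta-2 .$$

Call a cycle of the core *exceptional* if it contains the first point of a row or represents an empty row. There are at most two such cycles. No other cycle has length one, because that would permit another deletion. Let $f_2$ and $f_3$ count the nonexceptional cycles of length two and of length at least three.

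Write $x\pm j$ for the core point $j$ places after or before $x$ in its row. A nonexceptional cycle of length two links two edges of the form $\{x,y\}$ and $\{x+1,y-1\}$. These links arrange the core edges into maximal *bands*

$$\{x,y\},\ \{x+1,y-1\},\ \dots,\ \{x+j,y-j\}. \tag{9}$$

An edge cannot recur in such a chain. The first entry increases, so it could recur only with its ends exchanged. The middle of the chain would then join a point to itself or to its neighbor, and neither is possible in the core.

The number of bands is thus $b=e-f_2$. Counting points gives $2f_2+3f_3\le2e$, so $f_3\le2b/3$. Hence

$$\delta-2=e-f'\ge e-(2+f_2+f_3)\ge b/3-2,$$

or $b\le3\delta$. In particular $\delta\ge0$, and $\delta=0$ exactly when the core is empty. This proves the first assertion. It also proves Eq. (7) for $\delta=0$, since $m_n\le R^n$.

**Step 2: cutting the time axis.** Along a band (9), the times $s_0<s_1<\cdots$ of the first ends increase, and the times $t_0>t_1>\cdots$ of the second ends decrease. Also $s_i\ne t_i$.

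The intervals $[s_i,t_i]$ with $s_i<t_i$ are nested. A single cut between two consecutive times therefore separates the ends of all these edges. A second cut does the same for the edges with $s_i>t_i$.

With at most $6\delta$ cuts, the times are thus divided into intervals such that no core edge has both ends in one interval. Call an edge *external* if its ends lie in different intervals, and *internal* otherwise. The ends of external edges are called external points.

**Step 3: counting types.** The edges deleted in Step 1 lie within rows, do not cross, and enclose no core point. This has two consequences in each row of each interval.

1. The internal edges form an admissible partial pairing.
2. The external points occur in three consecutive groups: right ends of deleted edges, then core points, then left ends of deleted edges.

The *type* of $P$ records the cuts, the sizes of all these groups, and the pairing of the core points, each core point being identified by its row and its rank in the core. Deleted external edges are recovered by matching brackets. The type therefore determines how all the external points are paired, when these are identified by interval, row and rank.

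Let $\delta\ge1$. There are at most $n^{6\delta}$ choices of cuts and $(n+1)^{6(6\delta+1)}$ choices of group sizes. A band is specified by two points and a length, so there are at most $(2n)^{9\delta}$ core pairings. The number of types is at most $(2n)^{57\delta}$.

**Step 4: summing within a type.** Suppose that interval $j$ has length $n_j$, with $a_j$ and $a_j'$ external points in its two rows. Let $K_j$ be the component of $T^{n_j}(\Omega\otimes\Omega)$ on pairs of words of lengths $a_j$ and $a_j'$. It is a tensor with one index for each external point, and

$$\|K_j\|_2\le m_{2n_j}^{1/2}\le R^{n_j}.$$

All weights are nonnegative. The total weight of a type is therefore at most the sum over all admissible internal pairings with these numbers of external points. By Eq. (4), this sum is the contraction of the tensors $K_j$ along the external edges.

Every external edge joins two *different* tensors. By the Cauchy–Schwarz inequality, contracting two tensors along all their shared indices gives a tensor whose Euclidean norm is at most the product of their norms. Repeating this bounds the full contraction by $\prod_j\|K_j\|_2\le R^n$. This proves Eq. (7).

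The first inequality in Eq. (8) follows from $R=\|T\|$. For the second, cut the meandric systems of order $hr$, with $h$ even, into $h$ intervals of length $r$. There is no core, so there are at most $(r+1)^{4h}$ types. Step 4 gives $m_{hr}\le(r+1)^{4h}m_{2r}^{h/2}$. Now take the $hr$th root and let $h\to\infty$. ∎

### B. Evaluation of the moments

For $\alpha\in S_n$, let $V_\alpha$ permute the factors of $(\mathbb C^N)^{\otimes n}$. Let $\#\alpha$ be the number of cycles of $\alpha$, and let $|\alpha|=n-\#\alpha$ be its length as a product of transpositions. Write $p(\alpha)$ for the product of $p_a$ over the cycle lengths $a$ of $\alpha$. For $n\le N$, the Weingarten formula [13,14] states that

$$\mathbb E\,(U\Theta U^\dagger)^{\otimes n}=\sum_\alpha\kappa(\alpha)V_\alpha,\qquad \kappa(\alpha)=\sum_\tau \mathrm{Wg}(\alpha\tau^{-1})\,p(\tau), \tag{10}$$

where, in the group algebra,

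$$\sum_\tau\mathrm{Wg}(\tau)\,\tau=\prod_{i=1}^n(N+J_i)^{-1},\qquad J_i=\sum_{j<i}(j\ i). \tag{11}$$

Let $c=(1\,2\cdots n)$. The linear functional $A_1\otimes\cdots\otimes A_n\mapsto\mathrm{tr}(A_1^\Gamma\cdots A_n^\Gamma)$ sends $V_\alpha$ to $d^{f(\alpha)}$, where $f(\alpha)=\#(\alpha c)+\#(\alpha c^{-1})$. Thus

$$\mathbb E\,\mathrm{tr}X^n=d^n\sum_\alpha\kappa(\alpha)\,d^{f(\alpha)}. \tag{12}$$

The triangle inequality $|\alpha c|+|\alpha c^{-1}|\ge|c^2|$ gives $f(\alpha)\le n+2$ for even $n$, and $f(\alpha)\le n+1$ for odd $n$.

To relate permutations to diagrams, view a vector $g\in\mathbb C^d\otimes\mathbb C^d$ as a matrix $C$. Then $(gg^\dagger)^\Gamma=(C\otimes C^\dagger)F$, where $F$ is the swap. For even $n$,

$$\mathrm{tr}\prod_{i=1}^n(g_ig_i^\dagger)^\Gamma=\mathrm{tr}(C_1C_2^\dagger\cdots C_{n-1}C_n^\dagger)\ \mathrm{tr}(C_1^\dagger C_2\cdots C_{n-1}^\dagger C_n). \tag{13}$$

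The two traces are the two rows. The term $V_\alpha$ is the Wick contraction that pairs $C_i$ with $C_{\alpha(i)}^\dagger$. If $\alpha$ has no fixed point, this pairing is a diagram $P_\alpha$, and counting free indices gives $f(P_\alpha)=f(\alpha)$. Its weight is the product of $\sum_k|\theta_k|^a$ over the cycle lengths $a$ of $\alpha$. The map $\alpha\mapsto P_\alpha$ is injective. Its image contains every meandric system, since the pairs of a noncrossing pairing join times of opposite parity.

Now fix $n$. We have $|p(\tau)|\le1$, and $p(\tau)=0$ if $\tau$ has a fixed point. Equations (10) and (11) give $N^n\kappa(\alpha)=p(\alpha)+O(1/N)$. By Lemma 2 and Eq. (12),

$$\mathbb E\,N^{-1}\mathrm{tr}X^n=m_n(\theta)+O(1/d),\qquad \mathrm{Var}\,(N^{-1}\mathrm{tr}X^n)=O(1/N), \tag{14}$$

with constants depending only on $n$.

To verify the variance bound, differentiate $N^{-1}\mathrm{tr}X^n$ along $U\mapsto e^{isH}U$, where $H$ is Hermitian and $\|H\|_2=1$. The derivative has modulus at most

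$$\frac{nd}{N}\,\|X^{n-1}\|_2\,\big\|[H,U\Theta U^\dagger]\big\|_2\le2n\,(N^{-1}\mathrm{tr}X^{2n-2})^{1/2}.$$

The bound follows from the first part of Eq. (14) and the Poincaré inequality on $U(N)$, whose constant is $O(1/N)$ [15].

### C. Location of the edge

**Absence of outliers.** Take $n=2\lceil\ln^2d\rceil$ and $\epsilon=1/\ln d$. Add one small entry to the vector of moduli,

$$\tilde\theta=(|\theta_1|,\dots,|\theta_N|,\epsilon).$$

Since $\|s_k\|\le2$, we have $R(\tilde\theta)\le R(\theta)+4\epsilon$. Put $w_1=1$ and $w_a=\sum_k\tilde\theta_k^a$ for $a\ge2$. Let $w(\alpha)$ be the product of $w_a$ over the cycle lengths of $\alpha$. The extra entry ensures that

$$\Lambda^{-1}\le\frac{w_{a+a'}}{w_aw_{a'}}\le\Lambda,\qquad \Lambda=4\epsilon^{-4}. \tag{15}$$

Indeed, $(w_a)_{a\ge2}$ is nonincreasing and log-convex, $w_a\ge\epsilon^a$, and $1\le w_2\le2$. For $a,a'\ge2$ the ratio lies in $[w_4/w_2^2,\,1]$. For $a=1<a'$ it lies in $[w_3/w_2,\,1]$. For $a=a'=1$ it equals $w_2$.

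Multiplication by a transposition merges two cycles or splits one. Hence

$$|p(\tau)|\le w(\tau)\le\Lambda^{|\alpha\tau^{-1}|}w(\alpha).$$

Expanding Eq. (11) in geometric series, and using $n^2\Lambda\le N$ for large $d$, gives

$$|\kappa(\alpha)|\le N^{-n}w(\alpha)\prod_{i=1}^n\left(1-\frac{(i-1)\Lambda}{N}\right)^{-1}\le2N^{-n}w(\alpha). \tag{16}$$

Let $g_k$ be independent standard complex Gaussian vectors, and put

$$Z=\frac1d\sum_k\tilde\theta_k\left[(g_kg_k^\dagger)^\Gamma-I\right].$$

By Wick's formula, $\mathbb E\,\mathrm{tr}Z^n$ is the sum of $w(\alpha)d^{f(\alpha)-n}$ over permutations without fixed points. The same sum over all permutations equals $\mathbb E\,\mathrm{tr}(Z+I/d)^n$. For large $d$, Lemma 2 gives

$$\mathbb E\,\mathrm{tr}Z^n\le NR(\tilde\theta)^n\sum_{\delta\ge0}\left(\frac{(2n)^{57}}{d}\right)^{\delta}\le2NR(\tilde\theta)^n .$$

Equations (12) and (16), with the triangle inequality for the norm $(\mathbb E\,\mathrm{tr}|\cdot|^n)^{1/n}$, now yield

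$$\mathbb E\|X\|^n\le2\,\mathbb E\,\mathrm{tr}(Z+I/d)^n\le4N\big(R(\theta)+4\epsilon+1/d\big)^n .$$

Since $n/\ln N\to\infty$, Markov's inequality shows that $\|X\|\le R(\theta)+o(1)$ with probability tending to one, uniformly in $\theta$.

**The edge is reached.** Fix $r$, and let $X_-$ be the negative part of $X$. By Jensen's inequality and Eq. (14), with probability tending to one,

$$\|X_-\|^{2r+1}\ge\frac{\mathrm{tr}|X|^{2r+1}-\mathrm{tr}X^{2r+1}}{2N}\ge\frac12\,m_{2r}^{(2r+1)/2r}-o(1).$$

Equation (8) then gives

$$-\lambda_{\min}(X)\ge2^{-1/(2r+1)}(r+1)^{-4/r}R(\theta)-o(1),$$

again uniformly in $\theta$. The prefactor tends to one as $r\to\infty$. This proves Theorem 1. ∎

The argument is related to earlier work in the following ways. Equation (8) is an inequality of Haagerup's type [16]. Reducing to a core and bounding the remaining pieces by the norm of the limiting operator is in the spirit of Bordenave and Collins [17]. Norm convergence for tensor products of *independent* Gaussian matrices is proved in Ref. [18], but in Eq. (13) the same matrices occur in both factors. Such dependence can create outliers. For example, $d^{-1}\sum_k\theta_kC_k\otimes\overline{C_k}$ has mean $\sum_k\theta_k$ in the maximally entangled state, and for positive weights this can be far larger than $R(\theta)$. For the partial transpose, outliers are excluded by the reversal of time along a band, which is what Step 2 uses.

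## IV. RANGE OF VALIDITY OF THE SHIFTED SEMICIRCLE

**Theorem 2.**

(a) Fix $\eta>0$. With probability tending to one, uniformly over spectra, $\rho$ is PPT if $N\,\mathrm{tr}\rho^2\le17/16-\eta$ and NPT if $N\,\mathrm{tr}\rho^2\ge5/4+\eta$.

(b) Let $\sigma$ stay bounded away from $0$ and $\infty$. Then $N\lambda_{\min}(\rho^\Gamma)-(1-2\sigma)\to0$ in probability if and only if $\sqrt N\lambda_{\max}\to0$.

*Proof.* Part (a) follows from Theorem 1 and $2\sigma\le R\le4\sigma$. For (b), Lemma 1 and $p_4\ge\|\theta\|_\infty^4$ show that $R-2\sigma\to0$ exactly when $\|\theta\|_\infty\to0$. Finally, $\|\theta\|_\infty=\sqrt N\lambda_{\max}+O(N^{-1/2})$. ∎

Both constants in (a) are shown to be optimal in Sec. V.

The wall ensembles of Ref. [1] fall under (b). For $N=M$, the eigenvalue density on the simplex is proportional to $\prod_{i<j}(\lambda_i-\lambda_j)^2$. Conditioning on $\lambda_{\min}\ge\zeta/N$ is therefore the same as applying the map $\lambda_k\mapsto\zeta/N+(1-\zeta)\lambda_k$ to an unconditioned spectrum. Thus $\sigma\to1-\zeta$, and the transition is at $\zeta=1/2$.

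For the wall $\lambda_{\max}\le\zeta/N$ with $4/3\le\zeta\le4$, the equilibrium density of Ref. [19] gives $\sigma^2\to\zeta(8-\zeta)/8-1$ [1]. With this input, the transition is at $\zeta=4-\sqrt6$. Neither value now depends on a model for $\rho^\Gamma$.

A quite different case is

$$\rho=(1-y)\frac IN+y\,\frac{\Pi}{q},\qquad y=\frac{x}{\sqrt N},$$

where $\Pi$ is a random projector of fixed rank $q$. Here $\theta$ tends in Euclidean norm to a vector with $q$ entries equal to $x/q$. The transition is therefore at $x=q/R_q$, where

$$R_q=\lim_{r\to\infty}\Bigg(\sum_{\text{systems of order }2r}q^{\#\text{loops}}\Bigg)^{1/2r}.$$

This is the growth constant of the classical meander problem [10]. One has $R_1=4$, and we know of no closed form for any integer $q\ge2$. A closed formula for the threshold of every spectrum would have to evaluate all these constants.

## V. TRANSITION INDUCED BY A DETACHED MAXIMUM EIGENVALUE

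When only one eigenvalue is of order $N^{-1/2}$, the growth rate can be calculated. Let $c_r=\binom{2r}{r}/(r+1)$ be the Catalan numbers. For $t>0$ and $v\ge0$, define

$$G_t(z)=\sum_{r\ge0}\frac{c_r^2\,t^{2r}}{z^{2r+1}},\qquad R_*(t,v)=\min_{z\ge4t}\,\big[z+vG_t(z)\big]. \tag{17}$$

**Theorem 3.** Suppose that

$$\sqrt N\lambda_1\to t>0,\qquad \sqrt N\lambda_2\to0,\qquad N\sum_{k\ge2}\lambda_k^2\to1+v .$$

Then $N\lambda_{\min}(\rho^\Gamma)\to1-R_*(t,v)$ in probability. Moreover,

$$R_*(t,v)=4t+\left(\frac4\pi-1\right)\frac vt\qquad\text{if }v\le\frac{4\pi t^2}{\pi-2}. \tag{18}$$

The hypotheses hold in probability, with $v=1/Q$, for a random pure state with $M/N\to Q\in[1,\infty)$ conditioned on $\lambda_{\max}=t/\sqrt N$.

### A. Evaluation of the growth rate

Under the hypotheses, $p_2\to t^2+v$ and $p_a\to t^a$ for $a\ge4$. The limit of $m_n$ therefore counts systems with two kinds of loops. An ordinary loop has weight $t^{|L|}$. A *marked* loop has two points and weight $v$. By Eq. (8), $R(\theta)$ tends to the reciprocal of the radius of convergence of the generating function $H(x)$ of these systems.

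The points inside a marked loop form a system of their own. Remove the outermost marked loops together with their contents. What remains is an unmarked system of some order $2r$, and these have total weight $c_r^2t^{2r}$. Each of its $2r+1$ gaps held an arbitrary sequence of removed loops. Hence

$$H=\sum_{r\ge0}\frac{c_r^2(tx)^{2r}}{(1-vx^2H)^{2r+1}},\qquad\text{or}\qquad xH=G_t\!\left(x^{-1}-v\,xH\right). \tag{19}$$

If $H(x)<\infty$ for some $x>0$, then $z=x^{-1}-vxH$ satisfies $z\ge4t$. Thus $x^{-1}=z+vG_t(z)\ge R_*$.

Conversely, take $x=1/R_*$ and let $z$ attain the minimum in Eq. (17). The iteration $y_0=0$, $y_{j+1}=G_t(x^{-1}-vy_j)$ counts systems by the nesting depth of their marked loops, so it increases to $xH$. Since $G_t$ is decreasing, induction gives $y_j\le G_t(z)$. So $H(x)<\infty$, and the radius of convergence is $1/R_*$. Theorem 1 gives the first assertion.

For Eq. (18), put $b_r=4^{-r}\binom{2r}r$, so that $rb_r^2\to1/\pi$. The identities

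$$(r+1)b_{r+1}^2-rb_r^2=\frac{b_r^2}{4(r+1)},\qquad b_{r+1}^2-b_r^2=\frac{b_r^2}{4(r+1)^2}-\frac{b_r^2}{r+1}$$

telescope to $\sum b_r^2/(r+1)=4/\pi$ and $\sum b_r^2/(r+1)^2=16/\pi-4$. Therefore

$$G_t(4t)=\frac{4/\pi-1}{t},\qquad G_t'(4t)=-\frac{\pi-2}{4\pi t^2}.$$

The function $z+vG_t(z)$ is convex. Under the condition in Eq. (18), its minimum is thus at $z=4t$.

### B. The conditioned ensemble

The joint density of the Schmidt eigenvalues on the simplex is proportional to $\prod_i\lambda_i^{M-N}\prod_{i<j}(\lambda_i-\lambda_j)^2$ [19]. Fix $\lambda_{\max}=u=t/\sqrt N$. As a reference law for the other eigenvalues, take the unconditioned ensemble of dimensions $(N-1)\times(M-1)$, scaled to have sum $1-u$. The conditional law has density proportional to

$$W=\prod_{k\ge2}(1-\lambda_k/u)_+^2\le e^{-2(1-u)/u}$$

with respect to this law.

Under the reference law, $N\sum_{k\ge2}\lambda_k^2\to1+1/Q$ in probability, and $\lambda_2\le5/N$ with probability tending to one. These are the usual Marchenko–Pastur limits. On the latter event, the inequality $\ln(1-x)\ge-x-x^2$ for $0\le x\le1/2$ gives

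$$W\ge e^{-2(1-u)/u}\,e^{-10/t^2}.$$

The normalized density is therefore at most $2e^{10/t^2}$ for large $N$, and both properties survive the conditioning. This completes the proof of Theorem 3. ∎

### C. The critical point

The function $R_*(t,v)$ is continuous, strictly increasing in $t$, and at least $4t$. By Lemma 1, it tends to $2\sqrt v$ as $t\to0$. For $0\le v<1/4$, there is therefore a unique $t_c(v)$ with $R_*(t_c,v)=1$.

For $Q>4$, a typical state is PPT. Theorem 3 shows that it becomes NPT when $\sqrt N\lambda_{\max}$ is pulled past $t_c(1/Q)$. For $Q\ge9/2$, Eq. (18) gives the closed form

$$t_c=\frac18\left[1+\sqrt{1-\frac{16}{Q}\left(\frac4\pi-1\right)}\ \right]. \tag{20}$$

The condition in Eq. (18) is met because this root exceeds $0.146$, while $v\le2/9$.

The rescaled purity at the transition is $1+v+t_c(v)^2$, a continuous function of $v$. At $v=0$, which is a random pure state mixed with white noise, it equals $17/16$. By Lemma 1 it lies between $1+v$ and $5/4$, so it tends to $5/4$ as $v\to1/4$. The value $5/4$ itself is attained by the wall ensembles. **The possible critical values of $N\,\mathrm{tr}\rho^2$ therefore fill exactly the interval $[17/16,\,5/4]$.**

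## VI. DISTILLABILITY

A state is *one-copy distillable* if $\langle\phi|\rho^\Gamma|\phi\rangle<0$ for some vector $\phi$ of Schmidt rank at most two [20]. Hayden, Leung and Winter [21] used nets and concentration to show that unconditioned random states of large rank do not have this property. The same tools locate the transition exactly, and it depends only on the maximum eigenvalue.

**Theorem 4.** Suppose that $\sqrt N\,\mathrm{tr}\rho^2\to0$ and $\sqrt N\lambda_{\max}\to t\in[0,\infty)$. Then, in probability,

$$\min_\phi\,\langle\phi|N\rho^\Gamma|\phi\rangle\to1-4t,$$

where $\phi$ runs over unit vectors of Schmidt rank at most two.

*Proof.* The first hypothesis gives $\sigma^2=o(d)$. Let $u_k$ be the columns of $U$. Fix small $\epsilon,\eta>0$, and put $\mathcal K=\{k:\theta_k>\eta\}$. Then

$$|\mathcal K|\le\sigma^2/\eta^2=o(d),\qquad \sum_{k\in\mathcal K}\theta_k\le\sigma^2/\eta=o(d).$$

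Write $N\rho=I+S+Y$, where $S\ge0$ and $Y$ are the sums of $d\,\theta_ku_ku_k^\dagger$ over $k\in\mathcal K$ and $k\notin\mathcal K$ respectively.

*The term $Y$.* For a fixed unit vector $x$, the numbers $|\langle u_k|x\rangle|^2$ are distributed as $E_k/\sum_jE_j$, with independent standard exponential variables $E_k$. For large $d$, the coefficients $\theta_k$ outside $\mathcal K$ have modulus at most $\eta$. Their sum and the sum of their squares are both $o(d)$. Bernstein's inequality therefore gives, for large $d$,

$$\Pr\big(|\langle x|Y|x\rangle|>\epsilon\big)\le3e^{-c_0\epsilon d/\eta},$$

where $c_0>0$ is an absolute constant.

The unit sphere of $\mathbb C^d$ has a $1/8$-net with at most $17^{2d}$ points. The supremum of $|\langle x|Y|x\rangle|$ over unit product vectors is at most twice its maximum over products of net points. Choose $\eta$ so that $c_0\epsilon/\eta>4\ln17$. With probability tending to one, this supremum is then at most $2\epsilon$. Polarization in each factor bounds all matrix elements of $Y$ between unit product vectors by $8\epsilon$. Hence $|\langle\phi|Y^\Gamma|\phi\rangle|\le16\epsilon$ for every $\phi$.

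*The term $S$.* The largest Schmidt coefficient of a uniformly random unit vector is a $1$-Lipschitz function with median $(2+o(1))/\sqrt d$. By Lévy's lemma, it exceeds $(2+\epsilon)/\sqrt d$ with probability exponentially small in $d$.

The unit sphere of $\mathbb C^{\mathcal K}$ has an $\epsilon$-net of size $e^{o(d)}$. A union bound therefore shows that, with probability tending to one, every unit vector in $\mathrm{span}\{u_k:k\in\mathcal K\}$ has largest Schmidt coefficient at most $(2+\epsilon)/[(1-\epsilon)\sqrt d]$. It follows that

$$\langle x|S|x\rangle\le(4+O(\epsilon))\,\theta_1$$

for all unit product vectors $x$.

Now write $\phi=\xi_0\,a_0\otimes b_0+\xi_1\,a_1\otimes b_1$ in Schmidt form. Positivity of $S$ and the Cauchy–Schwarz inequality give

$$\langle\phi|S^\Gamma|\phi\rangle\ge2\xi_0\xi_1\,\mathrm{Re}\,\langle a_0\otimes\bar b_1|S|a_1\otimes\bar b_0\rangle\ge-(4+O(\epsilon))\,\theta_1 .$$

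Since $\epsilon$ is arbitrary and $\theta_1\to t$, the minimum is at least $1-4t-o(1)$.

*Attainment.* For $t=0$, averaging over a product basis shows that the minimum is at most one. For $t>0$, take the Schmidt decomposition $u_1=\sum_i\nu_i\,e_i\otimes f_i$ with decreasing coefficients, and put

$$\phi=(e_1\otimes\bar f_2-e_2\otimes\bar f_1)/\sqrt2 .$$

The term $k=1$ of $X$ contributes $-d\,\theta_1\nu_1\nu_2\to-4t$ to $\langle\phi|X|\phi\rangle$.

The operator $(\phi\phi^\dagger)^\Gamma$ has rank four, has norm $1/2$, and depends only on $u_1$. Let $x$ be one of its unit eigenvectors. Given $u_1$, the variable $d\sum_{k\ge2}\theta_k|\langle u_k|x\rangle|^2$ has mean $O(1/d)$ and variance $O(\sigma^2/N)$. The terms with $k\ge2$ therefore contribute $o(1)$ in probability. ∎

Theorem 4 applies to the conditioned ensemble of Sec. V for every $Q\ge1$, including the case $N=M$ of Ref. [1]. For $Q>4$ one has $t_c<1/4$, and there are three phases as $t=\sqrt N\lambda_{\max}$ increases:

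| Range of $t$ | Typical conditioned state |
|---|---|
| $0<t<t_c(1/Q)$ | PPT |
| $t_c(1/Q)<t<1/4$ | NPT, but not one-copy distillable |
| $t>1/4$ | one-copy distillable |

## VII. SUMMARY AND CONCLUSIONS

For equal local dimensions and Haar-random complex eigenvectors, the NPT–PPT transition has been located for every spectrum. It occurs where the weighted meander growth rate $R(\theta)$ equals one. Equation (8) allows this rate to be computed to any prescribed accuracy.

The edge predicted by the shifted semicircle remains correct far beyond the walls of Ref. [1], for all deviations with $\lambda_{\max}\ll N^{-1/2}$. It fails once $\lambda_{\max}$ reaches the scale $N^{-1/2}$. There a detached eigenvalue can lower the critical purity from $5/(4N)$ to $17/(16N)$, and no spectrum lowers it further. For $\mathrm{tr}\rho^2\ll N^{-1/2}$, the same eigenvalue drives a transition to one-copy distillability at $\lambda_{\max}=1/(4\sqrt N)$.

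The real and symplectic ensembles, unequal local dimensions, the fluctuations at criticality, and distillation from several copies have not been treated here.
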